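# A Short Proof of the Comb Formulation for Capacity Planning in Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bobbio, Carvalho, Lodi, Rios and Torrico model the joint choice of extra school seats and a stable matching by a mixed-integer program with comb constraints. Their proof of its validity invokes the Baïou–Balinski description of the stable admissions polytope. We give a short, self-contained proof of both results, whose core is one count and one exchange. If every school has at least as many applicants as initial seats, we show that each allocation of extra seats leaves exactly the convex hull of the corresponding stable matchings. This condition can always be met by discarding seats that nobody can use. Without it, we show that the formulation remains valid whenever being unassigned costs more than every listed school. An example shows that the two conditions cannot both be dropped.

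## 1. Introduction

A school district that assigns students centrally usually requires the assignment to be stable. If the district can also add a limited number of seats, it faces two linked decisions, because the location of those seats determines which assignments are stable. Bobbio et al. (2021) call this the *capacity expansion problem*. Their exact algorithm rests on their Theorem 1, which states that the *generalized comb formulation* models the problem correctly.

In that formulation only the capacity variables are required to be integers. The substance of the theorem is therefore that fractional assignments give no advantage. Bobbio et al. obtain this from the theorem of Baïou and Balinski (2000), and use two further lemmas for combs whose size differs from the chosen capacity. A complete proof along their route thus includes a proof of the Baïou–Balinski theorem, such as the original graph-based one or the bin-packing proof of Sethuraman et al. (2006).

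In this paper, we prove the whole result directly from the definitions.

### 1.1. Contributions

***Integrality.*** Given a fractional assignment, let the weight of a student at a school be the fraction of her that goes to that school or a worse option. A comb constraint bounds the total weight of a set of students, and a tight constraint identifies a set of maximum weight. Now round every student to the best option she uses. One count shows that the result is a stable matching. One exchange shows that it keeps all tight comb constraints tight. It follows that every vertex equals its own rounding (Theorem 2). This proof uses no induction, no splitting of schools into seats, no duality and no lattice structure.

***Capacity decisions.*** In the same notation, combs with too many teeth are redundant because weights are at most one (Lemma 1). This gives validity for arbitrary penalties when each school has at least as many applicants as initial seats (Theorem 1(i)).

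***Schools with few applicants.*** A school with fewer applicants than initial seats has no comb constraints, and the formulation as written can then fail (Example 1). Removing the surplus seats always repairs it. No repair is needed if being unassigned costs more than every listed school (Theorem 1(ii)), as in the experiments of Bobbio et al.

### 1.2. Organization

Section 2 reviews earlier proofs and identifies the ideas we borrow. Section 3 gives the model and the main theorem. Section 4 states the two results behind it, and Section 5 concludes. Complete proofs are in the Appendix.

## 2. Related Work

Two lines of work are relevant.

***One-to-one formulations.*** Vande Vate (1989) and Rothblum (1992) described the stable marriage polytope. Further proofs use duality (Roth et al. 1993), interval rounding (Teo and Sethuraman 1998), or a rank count combined with induction (Könemann et al. 2016).

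Our outline comes from this literature. Giving each agent on one side her best partner in the support, and comparing that matching with the fractional point, is a standard step; see Rothblum (1992), Roth et al. (1993) and Schrijver (2003, Chapter 18). Our proof of Theorem 1(ii) is the optimality argument of Gale and Shapley (1962), applied to a fractional point.

***Many-to-one formulations.*** Baïou and Balinski (2000) introduced combs and proved integrality by arguments on the admissions graph. Theorem 2 is essentially their result, and our contribution is the proof.

The closest alternative proof, and the simplest we know, is that of Sethuraman et al. (2006). They pack the fractional students of each school into one bin per seat and read off a full decomposition into stable matchings. The stability of our rounding is contained in their theorem. Huang (2009) extended this packing to laminar quotas. His combs are indexed by feasible sets of applicants, so allowing fewer teeth than seats, as we do, is not new either. Fleiner (2003) and Faenza and Zhang (2020) describe the polytope in more general models by other inequalities, using structural results on the set of all stable matchings.

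Our argument needs neither a decomposition nor such structural results. It builds a single matching, and the maximum-weight property of tight combs replaces the packing procedure and its analysis.

## 3. Model

We use the model of Bobbio et al. (2021), with lighter notation for combs.

### 3.1. Stable Matching Problem

There is a set $\mathcal S$ of $n$ students and a finite set $\mathcal C$ of schools. The symbol $\emptyset$ denotes the option of being unassigned, and $\mathcal C^+=\mathcal C\cup\{\emptyset\}$. Each student $s$ has a strictly ordered list $\succ_s$ of options that ends with $\emptyset$. Let $\mathcal E$ be the set of pairs $(s,c)$ with $c$ on the list of $s$.

Each $c\in\mathcal C^+$ has a strict order $\succ_c$ on its set of applicants $N_c=\{s:(s,c)\in\mathcal E\}$, and a capacity $b_c\in\mathbb Z_+$. The order of $\emptyset$ is arbitrary, and $b_\emptyset=n$ throughout.

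An *assignment* $\mu$ gives each student $s$ an option $\mu(s)$ on her list. We write $\mu(c)$ for the set of students assigned to $c$, and $\chi^\mu\in\{0,1\}^{\mathcal E}$ for the incidence vector. The assignment is a *matching* if $|\mu(c)|\le b_c$ for all $c$. A pair $(s,c)\in\mathcal E$ *blocks* $\mu$ if $c\succ_s\mu(s)$ and either $|\mu(c)|<b_c$ or $c$ prefers $s$ to a member of $\mu(c)$. A matching is *stable* if no pair blocks it.

Define the *demand* for $c$ by
$$D_c(\mu)=\{s\in N_c: c\succeq_s\mu(s)\}.$$
For $D\subseteq N_c$, let $\operatorname{top}_c(D)$ consist of the $\min\{b_c,|D|\}$ members of $D$ that $c$ ranks highest. Then an assignment $\mu$ is a stable matching if and only if
$$\mu(c)=\operatorname{top}_c(D_c(\mu))\qquad\text{for all }c\in\mathcal C^+. \tag{1}$$
This only restates the definition. Indeed, $D_c(\mu)$ consists of $\mu(c)$ and the students who would like to move to $c$. So (1) says that $c$ respects its capacity and that, whenever a student would like to move there, $c$ is full of students it prefers to her.

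### 3.2. Capacity Expansion

We are given initial capacities $\mathbf q\in\mathbb Z_+^{\mathcal C}$ and a budget $B\in\mathbb Z_+$. An *allocation* is a vector $\mathbf t\in\mathbb Z_+^{\mathcal C}$ with $\sum_c t_c\le B$. Let $\Gamma_{\mathbf t}$ be the instance with school capacities $\mathbf b=\mathbf q+\mathbf t$. The cost $r_{s,c}$ of a school $c$ is its position on the list of $s$. The *penalty* $r_{s,\emptyset}$ is a real parameter.

**Problem 1 (Capacity Expansion).** Choose an allocation $\mathbf t$ and a stable matching $\mu$ of $\Gamma_{\mathbf t}$ that minimize $\sum_{s}r_{s,\mu(s)}$.

### 3.3. Comb Formulation

For $A\subseteq N_c$, let
$$\bar A=\{s\in N_c: s\succeq_c a\text{ for some }a\in A\}$$
be the shortest initial segment of $\succ_c$ that contains $A$. The option $c$ will be clear from the context.

**Definition 1 (Comb).** For a school $c$ and a nonempty set $A\subseteq N_c$, the comb with $|A|$ teeth determined by $A$ is
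$$K(c,A)=\{(s,c):s\in\bar A\}\ \cup\ \{(s,c'):s\in A,\ c'\succ_s c\}.$$

In the usual terminology, the first set is the shaft, the teeth belong to the students in $A$, and the lowest-ranked member of $A$ gives the base. The generalized comb formulation is
$$\min_{\mathbf x,\mathbf y}\ \sum_{(s,c)\in\mathcal E}r_{s,c}\,x_{s,c} \tag{2a}$$
subject to
$$\sum_{e\in K(c,A)}x_e\ \ge\ q_c+\sum_{j=1}^k y_c^j\qquad\text{for all } 0\le k\le B\text{ and all combs }K(c,A)\text{ with }|A|=q_c+k, \tag{2b}$$
$$\mathbf x\ge 0,\qquad \sum_{c:(s,c)\in\mathcal E}x_{s,c}=1\quad(s\in\mathcal S),\qquad \sum_{s\in N_c}x_{s,c}\le q_c+\sum_{j=1}^B y_c^j\quad(c\in\mathcal C), \tag{2c}$$
$$\mathbf y\in\{0,1\}^{\mathcal C\times\{1,\dots,B\}},\qquad y_c^1\ge\dots\ge y_c^B\quad(c\in\mathcal C),\qquad \sum_{c,j}y_c^j\le B. \tag{2d}$$

The equations $t_c=\sum_j y_c^j$ give a bijection between solutions of (2d) and allocations. Let $F(\mathbf t)$ be the set of $\mathbf x$ that satisfy (2b) and (2c) for the $\mathbf y$ corresponding to $\mathbf t$.

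We call the formulation *valid* if, for every allocation $\mathbf t$, the minimizers of (2a) over $F(\mathbf t)$ are exactly the convex combinations of the minimum-cost stable matchings of $\Gamma_{\mathbf t}$. In that case Formulation (2) and Problem 1 have the same optimal value and the same optimal allocations. Moreover, for each such allocation, the optimal vertices of $F(\mathbf t)$ are exactly the optimal matchings.

Our main result is Theorem 1 of Bobbio et al. (2021), together with the polyhedral statement used in their proof, with the hypotheses made explicit. It is proved in Appendix B.

**Theorem 1.**

*(i) Suppose that $|N_c|\ge q_c$ for every school $c$. Then, for every allocation $\mathbf t$,*
$$F(\mathbf t)=\operatorname{conv}\{\chi^\mu:\mu\text{ is a stable matching of }\Gamma_{\mathbf t}\}.$$
*In particular, Formulation (2) is valid for all real penalties.*

*(ii) Suppose instead that, for every student $s$, the penalty $r_{s,\emptyset}$ exceeds the number of schools on her list. Then Formulation (2) is valid for all $\mathbf q$. For every allocation $\mathbf t$, the unique minimizer over $F(\mathbf t)$ is the student-optimal stable matching of $\Gamma_{\mathbf t}$.*

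The original statement lists neither hypothesis, but some hypothesis is needed.

**Example 1.** Let one student apply to one school with $q_c=2$, and let her penalty be $0$. There are no combs, so Formulation (2) leaves her unassigned at cost $0$. The only stable matching assigns her to the school, at cost $1$. $\square$

**Remark 1.** The hypothesis of (i) loses no instance of Problem 1. If $q_c>|N_c|$, replace $q_c$ by $|N_c|$ before writing the formulation. For every allocation and every $D\subseteq N_c$, we have $\operatorname{top}_c(D)=D$ both before and after this change. By (1), the stable matchings stay the same.

## 4. Structural Results

Let $\mathbf x\ge0$ assign a total of one to each student. Define the *weight* of $s$ at $c$ by
$$w_{s,c}=\sum_{c'\preceq_s c}x_{s,c'}=1-\sum_{c'\succ_s c}x_{s,c'}.$$
Thus $x_{s,c}\le w_{s,c}\le1$. For $A\subseteq N_c$, write $x_c(A)=\sum_{s\in A}x_{s,c}$ and $w_c(A)=\sum_{s\in A}w_{s,c}$.

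For capacities $\mathbf b$, let $Q(\mathbf b)\subseteq\mathbb R^{\mathcal E}$ be the polytope defined by the following constraints, all linear in $\mathbf x$:
$$\mathbf x\ge0,\qquad \sum_{c:(s,c)\in\mathcal E}x_{s,c}=1\qquad(s\in\mathcal S), \tag{3a}$$
$$x_c(N_c)\le b_c\qquad(c\in\mathcal C^+), \tag{3b}$$
$$w_c(A)\le x_c(\bar A)\qquad(c\in\mathcal C^+,\ A\subseteq N_c,\ |A|\le b_c). \tag{3c}$$
For $c=\emptyset$, constraints (3b) and (3c) follow from (3a), because $b_\emptyset=n$ and $w_{s,\emptyset}=x_{s,\emptyset}$. We include them so that $\emptyset$ needs no separate treatment.

Our first result compares this system with Formulation (2). Its proof is in Appendix A.1.

**Lemma 1.** *Let $\mathbf t$ be an allocation and let $\mathbf b=\mathbf q+\mathbf t$. Then $Q(\mathbf b)\subseteq F(\mathbf t)$. Conversely, every $\mathbf x\in F(\mathbf t)$ satisfies (3c) at each school $c$ with $|N_c|\ge q_c$.*

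Our second result is the integrality statement, which requires no assumption on the number of applicants. Its proof is in Appendix A.2.

**Theorem 2.** *For every $\mathbf b\in\mathbb Z_+^{\mathcal C}$, the polytope $Q(\mathbf b)$ is the convex hull of the incidence vectors of the stable matchings for capacities $\mathbf b$.*

Theorem 1(i) follows at once from these two results. Its case $B=0$ is the Baïou–Balinski theorem.

## 5. Conclusions

We gave a direct proof that the generalized comb formulation is valid when initial capacities do not exceed the numbers of applicants, or when being unassigned is each student's most costly option. The simplification comes from reading a comb as a bound on the weight of a set of students. Under the first condition the proof determines each $F(\mathbf t)$ completely. It therefore also covers other linear objectives and any additional constraints on $\mathbf t$ alone, such as limits on the expansion of individual schools.

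## Appendix A. Appendix to Section 4

### A.1. Proof of Lemma 1

The left side of (2b) equals $x_c(\bar A)+|A|-w_c(A)$. Its right side equals $q_c+\min\{k,t_c\}=\min\{|A|,b_c\}$. Hence (2b) says that
$$w_c(A)\le x_c(\bar A)+\max\{0,|A|-b_c\}\qquad\text{whenever } q_c\le|A|\le q_c+B, \tag{4}$$
where an empty $A$ gives the trivial inequality $0\le0$.

Let $\mathbf x\in Q(\mathbf b)$. Apply (3c) to any $\min\{|A|,b_c\}$ members of $A$, and bound the weights of the others by one. This gives (4), so $\mathbf x\in F(\mathbf t)$.

Conversely, let $\mathbf x\in F(\mathbf t)$ and $|N_c|\ge q_c$. Since $b_c\le q_c+B$, inequality (4) gives (3c) for $q_c\le|A|\le b_c$. If $|A|<q_c$, add to $A$ the highest-ranked applicant $s\notin A$. Then $\bar A$ gains at most $s$. The left side of (3c) grows by $w_{s,c}$, and the right side by at most $x_{s,c}\le w_{s,c}$. So the inequality for $A\cup\{s\}$ implies the one for $A$. Repeat until the set has $q_c$ members. $\square$

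### A.2. Proof of Theorem 2

**Stable matchings are feasible.** Let $\mu$ be a stable matching and write $D_c=D_c(\mu)$. At $\chi^\mu$, the weight of $s$ at $c$ is one if $s\in D_c$ and zero otherwise. Since $\bar A$ is an initial segment, (1) gives $|\bar A\cap\mu(c)|=\min\{b_c,|\bar A\cap D_c|\}$. Thus, at $\chi^\mu$, constraint (3c) reads
$$|A\cap D_c|\ \le\ \min\{b_c,\ |\bar A\cap D_c|\}. \tag{5}$$
This holds because $|A|\le b_c$ and $A\subseteq\bar A$. Hence $\chi^\mu\in Q(\mathbf b)$.

**The count.** Now let $\mathbf x$ be a vertex of $Q(\mathbf b)$, with weights $w$. Let $\mu(s)$ be the best option $c$ of student $s$ with $x_{s,c}>0$. Then
$$D_c:=D_c(\mu)=\{s\in N_c:w_{s,c}=1\}.$$
Put $T_c=\operatorname{top}_c(D_c)$. By (3c) and (3b),
$$|T_c|=w_c(T_c)\le x_c(\bar T_c)\le x_c(N_c)\le b_c. \tag{6}$$
We claim that $\mu(c)\subseteq T_c$. This is clear if $T_c=D_c$. Otherwise $|T_c|=b_c$, so (6) forces $x_{s,c}=0$ for all $s\in N_c\setminus\bar T_c$. Then $\mu(c)\subseteq\bar T_c\cap D_c=T_c$.

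Therefore $|\mu(c)|\le|T_c|\le x_c(N_c)$ for every $c\in\mathcal C^+$. Summed over $\mathcal C^+$, both outer terms give $n$. Hence
$$\mu(c)=T_c\quad\text{and}\quad|\mu(c)|=x_c(N_c)\qquad\text{for all }c\in\mathcal C^+. \tag{7}$$
By (1), $\mu$ is a stable matching.

**The exchange.** We show that every constraint tight at $\mathbf x$ is tight at $\chi^\mu$. For (3a) this follows from the choice of $\mu$, and for (3b) it follows from (7).

Suppose that (3c) is tight at $\mathbf x$ for $c$ and $A$. Every $U\subseteq\bar A$ with $|U|\le b_c$ satisfies
$$w_c(U)\le x_c(\bar U)\le x_c(\bar A)=w_c(A),$$
so $A$ has maximum weight among these sets. Assume that (5) is strict. Then some $s\in\bar A\cap D_c$ lies outside $A$, and $A$ has either fewer than $b_c$ members or a member outside $D_c$. In the first case add $s$ to $A$, and in the second replace that member by $s$. The weight increases, since $s$ has weight one and students outside $D_c$ have smaller weight. This contradicts maximality, so (5) is an equality.

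A vertex is the only point at which all its tight constraints hold with equality. Hence $\mathbf x=\chi^\mu$. Since $Q(\mathbf b)$ is bounded, it is the convex hull of its vertices, and the theorem follows. $\square$

## Appendix B. Proof of Theorem 1

Fix an allocation $\mathbf t$ and let $\mathbf b=\mathbf q+\mathbf t$.

**Part (i).** Lemma 1 gives $F(\mathbf t)=Q(\mathbf b)$, and Theorem 2 identifies this polytope. The minimizers of a linear function over a polytope are the convex combinations of its minimizing vertices, so the formulation is valid.

**Part (ii).** By Lemma 1 and Theorem 2, $F(\mathbf t)$ contains every stable matching of $\Gamma_{\mathbf t}$.

Run the deferred acceptance algorithm. In each round, every student points to the best option that has not rejected her, and every school $c$ rejects all but the best $b_c$ students pointing to it. When a round has no rejection, the resulting assignment $\mu^*$ is the student-optimal stable matching (Gale and Shapley 1962).

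Let $\mathbf x\in F(\mathbf t)$. We show by induction on the rounds that $x_{s,c}=0$ whenever $c$ rejects $s$. Let $A$ be the set of $b_c$ students that $c$ keeps in that round. Each of them was rejected earlier by all her better options, so each has weight one at $c$. Since $|N_c|>b_c\ge q_c$, Lemma 1 gives
$$b_c=w_c(A)\le x_c(\bar A).$$
As $s\notin\bar A$, the capacity constraint forces $x_{s,c}=0$.

Thus $\mathbf x$ places each student $s$ only at $\mu^*(s)$ or at worse options. By hypothesis, costs increase strictly along each list. Hence $\chi^{\mu^*}$ is the unique minimizer over $F(\mathbf t)$. In particular, $\mu^*$ is the unique minimum-cost stable matching of $\Gamma_{\mathbf t}$, and the formulation is valid. $\square$
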